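# Convex Co-clustering of Tensors at the Low-Degree Optimal Rate, without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-clustering approximates a noisy tensor by one that is constant on blocks. Chi et al. (2020) proposed a convex co-clustering (CoCo) estimator, stated an error bound for uniform weights, and asked for a theory of data-driven weights. We construct such weights in polynomial time and bound the resulting error without assuming that the clusters are separated or balanced. Take a tensor of order $D\ge3$ with side $p$, $n=p^D$ entries and $k_d$ clusters in mode $d$. Under white, possibly dependent noise of variance $\sigma^2$, the mean squared error is at most $\sigma^2\prod_dk_d/n$ plus a term of order $\min\{k_1,\dots,k_D,\sqrt p\}\sqrt{\log n/n}$. Earlier polynomial-time bounds grow with the largest number of clusters. Our second term depends only on the smallest, and stops growing at $\sqrt p$. A lower bound for low-degree polynomials matches it up to logarithmic factors, and both bounds extend to rectangular tensors. We also show that uniform weights are inconsistent for every value of the tuning parameter, so the original bound does not hold as stated.

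**Keywords:** Clustering, Fused lasso, Low-degree polynomials, Non-asymptotic error, Tensor block model

## 1 Introduction

This paper concerns the estimation of a block-constant tensor from one noisy copy. Arrays indexed by gene, tissue and time, or by user, advertisement and publisher, are often summarized by grouping the indices of each mode and reporting one mean per block. Suppose that the array has size $n_1\times\cdots\times n_D$ and that mode $d$ has $k_d$ clusters. Write $n=\prod_dn_d$ and $K=\prod_dk_d$. If the clusters were known and the noise had unit variance, the total squared error would be $K$. We ask how much more an efficient method must pay when the clusters are unknown and may be arbitrarily close to one another.

Three kinds of estimators have been analyzed in this setting. The first is the CoCo estimator of Chi et al. (2020). Their main theorem states that, with uniform weights, its mean squared error is at most of order

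$$
\sum_{d=1}^D\Big(\frac1{n_d}+\frac{\log n}{\sqrt{nn_d}}\Big)+\frac{\log n}{\sqrt n}\sum_{d=1}^Dn_d\sqrt{K/k_d}. \tag{1}
$$

They list the extension to non-uniform weights as an open problem. The second is least squares over all partitions. Its total squared error has order $K+\sum_dn_d\log k_d$ (Wang and Zeng, 2019), but no efficient algorithm for it is known. The third is low-rank approximation. Under independent noise of constant variance, the double-projection spectral estimator (Han et al., 2022; Lee and Wang, 2023) has total squared error of order $K+k_{\max}\sqrt n+k_{\max}^2n_{\max}$. To our knowledge, this is the best published polynomial-time guarantee that needs no separation. It uses only the multilinear rank of the signal.

We keep the CoCo objective and change its weights. The resulting estimator has the following properties.

(i) For $n_1=\dots=n_D=p$, $D\ge3$, and white $M$-concentrated noise of variance $\sigma^2$, it satisfies
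$$
\frac1n\|\hat{\mathcal U}-\mathcal U^*\|_F^2\le\frac{\sigma^2K}{n}+CM^2\min\{k_{\min},\sqrt p\}\sqrt{\frac{\log n}{n}} \tag{2}
$$
with high probability. Theorem 1 covers all shapes, correlated noise, and signals that are only close to block-constant.

(ii) The first term of (2) is necessary for every estimator, including its constant. The second is necessary, up to logarithmic factors, for polynomials of polylogarithmic degree (Theorem 2). The bounds match for all $k_1,\dots,k_D$ whenever no mode is longer than $n^{2/5}/\log n$.

(iii) It is computable in polynomial time from the data and the numbers of clusters. The noise level is not needed.

The table compares total squared errors for a $p\times p\times p$ tensor, omitting logarithms.

| $(k_1,k_2,k_3)$ | Spectral bound | This paper (upper and low-degree lower bound) | Least squares |
|---|---|---|---|
| $(2,2,2)$ | $p^{3/2}$ | $p^{3/2}$ | $p$ |
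| $(2,\sqrt p,\sqrt p)$ | $p^2$ | $p^{3/2}$ | $p$ |
| $(p^{2/3},p^{2/3},p^{2/3})$ | $p^{7/3}$ | $p^2$ | $p^2$ |

When the $k_d$ are equal and at most $\sqrt p$, our upper bound has the order of the spectral one. There our contribution is the weaker noise assumption and the lower bound.

Several other lines of work are close to ours. Rosen and Xu (2026) and Rosen, Chi and Xu (2026) bound the error of fusion estimators for vectors and matrices with fixed non-uniform weights. Han et al. (2022) and Zhou and Chen (2023) prove exact recovery in tensor block models with separated clusters. For separated Gaussian mixtures, Giraud and Verzelen (2019) analyze the semidefinite relaxation that we use, and Even et al. (2024) find a change of computational regime when the number of clusters passes the square root of the number of points. Even et al. (2025) study such thresholds for biclustering, where one mode can help the other. For $p\times p$ networks, Zhang et al. (2017) obtain the rate $\sqrt{\log p/p}$ by neighborhood smoothing, and Luo and Gao (2024) prove the low-degree lower bound $k/p$ for $k\le\sqrt p$. Our lower bound uses the cumulant inequality of Schramm and Wein (2022) and, as in Even et al. (2025), conditions on the latent labels.

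Section 2 fixes notation, and Section 3 defines the estimator. Section 4 states the upper and lower bounds, and Section 5 treats computation. Section 6 explains why the weights cannot be uniform. Section 7 selects the numbers of clusters, and Section 8 lists what remains open. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Throughout, $D\ge2$ and $2\le k_d\le n_d$. We put $n_{-d}=n/n_d$. The subscripts min and max refer to the extreme values over the modes. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and all projectors are orthogonal. Constants $C,c>0$ depend only on $D$ and may change between lines.

### 2.2 Basic Tensor Operations

As in Kolda and Bader (2009), $T_{(d)}\in\mathbb R^{n_d\times n_{-d}}$ is the mode-$d$ matricization of a tensor $\mathcal T$, and $\mathcal T\times_dB$ is the tensor with matricization $BT_{(d)}$. We write $T_{d,i}$ for row $i$ of $T_{(d)}$.

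The *averaging matrix* $\Pi$ of a partition has $\Pi_{ij}=1/s$ if $i$ and $j$ share a cluster of size $s$, and $\Pi_{ij}=0$ otherwise. It is a projector whose rank is the number of clusters. For matrices with rows $Z_i$ and $T_i$,

$$
\langle Z,(I-\Pi)T\rangle=\sum_{i<j}\Pi_{ij}\langle Z_i-Z_j,T_i-T_j\rangle. \tag{3}
$$

Given one averaging matrix per mode, let $\boldsymbol\Pi_{\le d}\mathcal T=\mathcal T\times_1\Pi_1\cdots\times_d\Pi_d$. Then

$$
\mathcal T-\boldsymbol\Pi_{\le D}\mathcal T=\sum_{d=1}^D(\boldsymbol\Pi_{\le d-1}\mathcal T)\times_d(I-\Pi_d), \tag{4}
$$

and the summands are mutually orthogonal. Let the columns of $V_d$ be an orthonormal basis for the range of $I\otimes\Pi_{d-1}\otimes\cdots\otimes\Pi_1$, where $I$ acts on modes $d+1,\dots,D$. The $d$th summand in (4) has norm $\|(I-\Pi_d)T_{(d)}V_d\|_F$.

## 3 A Convex Formulation of Co-clustering

Let $\mathcal B_{\mathbf k}$ be the set of *checkerbox* tensors with at most $k_d$ distinct mode-$d$ subarrays for each $d$. We observe $\mathcal X=\mathcal U^*+\mathcal E$, where $\mathcal U^*$ lies in or near $\mathcal B_{\mathbf k}$. The CoCo estimator of Chi et al. (2020) is

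$$
\hat{\mathcal U}=\arg\min_{\mathcal U}\ \tfrac12\|\mathcal X-\mathcal U\|_F^2+\gamma R(\mathcal U),\qquad R(\mathcal U)=\sum_{d=1}^D\sum_{i<j}w_{d,ij}\|U_{d,i}-U_{d,j}\|_2. \tag{5}
$$

We build the weights one mode at a time, so consider first the problem of grouping the rows of a matrix $Y\in\mathbb R^{p\times m}$ into $k$ clusters. All averaging matrices of rank $k$ belong to the convex set of Peng and Wei (2007),

$$
\mathcal P=\{P\in\mathbb R^{p\times p}:\ P\succeq0,\ P_{ij}\ge0,\ P\mathbf 1=\mathbf 1,\ \operatorname{tr}P=k\}. \tag{6}
$$

Its elements are doubly stochastic, and hence satisfy $P\preceq I$. For $G\succeq0$, put $c_G(P)=\langle G,I-P\rangle$, which is nonnegative on $\mathcal P$. At an averaging matrix, $c_G$ is the $k$-means cost of points with Gram matrix $G$. This cost can be minimized in polynomial time up to an absolute constant factor $\alpha\ge1$ (Kanungo et al., 2004; Ahmadian et al., 2017).

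Such a guarantee is of little use on $Y$ itself, because the noise adds about $\sigma^2(p-k)m$ to the cost of every partition. We therefore look for a new point configuration whose cost imitates the *excess* cost of $Y$ throughout $\mathcal P$. This is a convex problem. If $k=p$ we set $\hat\Pi=I$. Otherwise we proceed as follows.

**Step 1.** If $k\le\sqrt{p\log n}$ and $k<m<p$, let $Q$ project onto the $k$ leading right singular vectors of $Y$. Otherwise let $Q=I$. Put $S=YQY^\top$.

**Step 2.** With $f(P)=\max_{P'\in\mathcal P}\langle S,P'-P\rangle$, let $\hat G$ minimize over $G\succeq0$ the convex function
$$
\Phi(G)=\max_{P\in\mathcal P}\big\{|f(P)-c_G(P)|-\tfrac12c_G(P)\big\}. \tag{7}
$$

**Step 3.** Return an averaging matrix $\hat\Pi$ of rank $k$ that minimizes $c_{\hat G}$ up to the factor $\alpha$.

Splitting a cluster never increases the cost, so we may require rank exactly $k$. The projection in Step 1 follows Vempala and Wang (2004).

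For a tensor, define

$$
\kappa_d=\min\{k_d,\sqrt{n_d\log n}\},\qquad N_d=k_1\cdots k_{d-1}\,n_d\cdots n_D, \tag{8}
$$

where the modes are numbered so that $\kappa_1\le\dots\le\kappa_D$, with ties broken by increasing $k_d$. Thus $N_1=n$ and $N_{D+1}=K$.

For $d=1,\dots,D$, form $V_d$ from $\hat\Pi_1,\dots,\hat\Pi_{d-1}$. Apply Steps 1–3 with $k=k_d$ to $Y=X_{(d)}V_d$, which has $N_d$ entries, and call the output $\hat\Pi_d$. Compressing each mode before treating the next is the device of the sequentially truncated higher-order SVD (Vannieuwenhoven et al., 2012). Our weights are

$$
w_{d,ij}=(\hat\Pi_d)_{ij}. \tag{9}
$$

The uniform weights $1/n_d$ correspond to the partition with a single cluster.

## 4 Properties

### 4.1 Stability Properties

The first two results are deterministic. The first shows that Steps 2 and 3 tolerate any perturbation of the $k$-means cost that is nearly constant over $\mathcal P$, however large the constant is.

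**Proposition 1.** *Suppose that a matrix $G\succeq0$, an averaging matrix $P^*\in\mathcal P$ and a number $\lambda\ge0$ satisfy*
$$
|\langle S,P^*-P\rangle-c_G(P)|\le\tfrac12c_G(P)+\lambda\qquad\text{for all }P\in\mathcal P. \tag{10}
$$
*Then $c_G(\hat\Pi)\le26\alpha\lambda$.*

The second relates (5) to the tensor of block means $\tilde{\mathcal U}=\hat{\boldsymbol\Pi}_{\le D}\mathcal X$.

**Proposition 2.** *If $w_{d,ij}\ge(\hat\Pi_d)_{ij}$ for all $d$ and $i<j$, and $\gamma\ge\sqrt2\|\mathcal X\|_F$, then $\|\hat{\mathcal U}-\tilde{\mathcal U}\|_F^2\le\gamma R(\tilde{\mathcal U})$. In particular, the weights (9) give $\hat{\mathcal U}=\tilde{\mathcal U}\in\mathcal B_{\mathbf k}$.*

The statistical work is thus done by the weights. Given them, the fusion penalty introduces no shrinkage bias.

### 4.2 Statistical Properties

We use the noise class of Chi et al. (2020), with the two constants in their definition absorbed into $M$.

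**Definition** (Vu and Wang, 2015). A random vector $\epsilon$ is *$M$-concentrated* if $\mathbb P(|\phi(\epsilon)-\mathbb E\phi(\epsilon)|\ge s)\le2e^{-s^2/M^2}$ for all $s>0$ and all convex 1-Lipschitz functions $\phi$.

**Assumption 1** (Model). The tensor $\mathcal U^*$ is deterministic, and $\epsilon=\operatorname{vec}(\mathcal E)$ is centered and $M$-concentrated.

Let $\Sigma$ be the covariance of $\epsilon$, so that $\|\Sigma\|\le2M^2$. Put $\sigma^2=\operatorname{tr}\Sigma/n$ and $\varrho=\|\Sigma-\sigma^2I\|$. We call the noise *white* if $\varrho=0$. Its entries may still be dependent. The proof of Chi et al. (2020) centers $\epsilon^\top B\epsilon$ at $\operatorname{tr}B$, and so implicitly treats white noise.

**Assumption 2** (Tuning). The weights are given by (9), and $\gamma\ge\sqrt2\|\mathcal X\|_F$.

For bounded means, fixed $M$ and $D$, and large $n$, the range $\gamma\asymp\sqrt n\log n$ of Chi et al. (2020) meets this condition with high probability. Our rate is expressed through

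$$
\psi=\max_d\kappa_d\sqrt{N_d},\qquad \zeta=\max_dn_d\sqrt{\kappa_d}\,\log n. \tag{11}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $b=\min_{\mathcal U\in\mathcal B_{\mathbf k}}\|\mathcal U-\mathcal U^*\|_F^2$. For every $t\ge1$, with probability at least $1-(8D+2)e^{-tn_{\min}}$,*
$$
\|\hat{\mathcal U}-\mathcal U^*\|_F^2\le\sigma^2K+C\big\{tM^2(\psi+\zeta)+\varrho\,k_1(n_1+n_{-1})+b\big\}. \tag{12}
$$
*The bound with $t=1$ also holds in expectation.*

The term $\kappa_d\sqrt{N_d}$ is the cost of clustering mode $d$ after the earlier modes have been compressed. The term $\zeta$ matters only for very long modes: if $n_{\max}\le n^{2/5}/\log n$, then $\zeta\le\sqrt n\le\psi$.

Consider a cubical tensor with $D\ge3$ and $b=0$. Then $\zeta\le C\sqrt n$. For $d\ge2$ we have $N_d\le nk_1/p$, so $\kappa_d\sqrt{N_d}\le\sqrt{k_1n\log n}$. Since $\sqrt{k_1}\le\min\{k_1,\sqrt p\}$, this gives (2). One mode with few clusters therefore makes all other modes cheap to cluster. If all $k_d$ equal $k$, then $\psi=\min\{k,\sqrt{p\log n}\}\sqrt n$.

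**Remark 1.** For an arbitrary covariance, (2) acquires the additional term $CM^2k_{\min}/p$. The estimator is then consistent whenever $k_{\min}=o(p)$, or equivalently $K=o(n)$. This condition is necessary by Theorem 2(a). For equal $k_d=k$, the bound (1) tends to zero only if $k=o(p^{(D-2)/(D-1)})$.

### 4.3 Lower Bounds

Polynomials of degree slightly above $\log n$ capture many spectral and iterative methods. They are a standard proxy for polynomial-time estimators (Schramm and Wein, 2022).

**Theorem 2.** *Let the entries of $\mathcal E$ be independent $N(0,\sigma^2)$.*

*(a) Every estimator $\check{\mathcal U}$ satisfies $\sup_{\mathcal U^*\in\mathcal B_{\mathbf k}}\mathbb E\|\check{\mathcal U}-\mathcal U^*\|_F^2\ge\sigma^2\max\{K,c\,n_{\max}\}$.*

*(b) For every integer $L\ge1$, there is a prior on $\mathcal B_{\mathbf k}$ under which every estimator whose entries are polynomials of degree at most $L$ in $\mathcal X$ has Bayes risk*
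$$
\mathbb E\|\check{\mathcal U}-\mathcal U^*\|_F^2\ge\frac{\sigma^2\psi}{12(8L)^{D+1}\sqrt{\log n}}.
$$

For Gaussian noise and polylogarithmic $L$, these bounds account for every term of (12), up to logarithmic factors, whenever $n_{\max}\le n^{2/5}/\log n$. They also do so for every shape if the $k_d$ are bounded.

**Remark 2.** For a cubical tensor with $D\ge3$, equal $k_d=k$ and Gaussian noise, the two theorems locate a transition at
$$
k=p^{1/2+1/(2D)}.
$$
If $k$ exceeds this value by a power of $p$, the risk of $\hat{\mathcal U}$ is at most $(1+o(1))\sigma^2K$, so it is asymptotically minimax with the exact constant. If $k$ falls below it by a power of $p$, low-degree polynomials are polynomially worse than least squares.

## 5 Estimation Algorithm

The complete procedure is as follows.

1. Order the modes by $\kappa_d$.
2. For $d=1,\dots,D$, apply Steps 1–3 to $X_{(d)}V_d$ to obtain $\hat\Pi_d$.
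3. Return the block means $\hat{\boldsymbol\Pi}_{\le D}\mathcal X$, which solve (5) by Proposition 2.

Only the minimization of (7) needs comment. Since $(I-P)\mathbf 1=0$ on $\mathcal P$, we may center $G$ so that $G\mathbf 1=0$. The matrix
$$
\bar P=\frac{k-1}{p-1}I+\frac{p-k}{p(p-1)}\mathbf 1\mathbf 1^\top
$$
lies in the relative interior of $\mathcal P$, and $c_G(\bar P)\ge\operatorname{tr}G/p$. Also $0\le f\le\operatorname{tr}S$. Hence $\Phi(G)\le\Phi(0)$ forces $\operatorname{tr}G\le4p\operatorname{tr}S$, and the minimum is attained on an explicit compact set.

Evaluating $\Phi$ and a subgradient requires two linear optimizations over $\mathcal P$. The ellipsoid method (Grötschel et al., 1988) therefore finds an $\eta$-minimizer in time polynomial in $p$ and $\log(2+\operatorname{tr}S/\eta)$. Using an $\eta$-minimizer replaces $\lambda$ by $\lambda+\eta/2$ in the conclusion of Proposition 1, and so adds $C\eta$ to (12).

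## 6 Specifying Non-Uniform Weights

No choice of $\gamma$ makes the uniform weights consistent.

**Proposition 3.** *Let all $n_d$ be even and $w_{d,ij}=1/n_d$. Let $\mathcal U^*$ be the outer product of $D$ sign vectors, each summing to zero, and let $\mathcal E$ have independent uniform $\pm1$ entries. With probability at least $1-e^{-n/100}$,*
$$
\frac1n\|\hat{\mathcal U}-\mathcal U^*\|_F^2\ge\frac1{100}\qquad\text{for every }\gamma\ge0.
$$

This example satisfies the model assumption of Chi et al. (2020) with $k_d=2$, while (1) tends to zero for cubical tensors with $D\ge3$. Their theorem therefore fails as stated. The last step of its proof bounds the distance between two mode-$d$ subarrays of $\mathcal U^*$ by a multiple of $\sqrt{K/k_d}$. That counts each block once instead of once per entry. In the example, the nonzero distances equal $2\sqrt{n_{-d}}$.

In practice, Chi et al. (2020) recommend Gaussian kernel weights computed from a denoised tensor. Our result covers this form when the denoised tensor is $\tilde{\mathcal U}$ and the bandwidth is small. Let
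$$
w_{d,ij}=\exp\big(-\tau\|\tilde U_{d,i}-\tilde U_{d,j}\|_2^2\big).
$$
These weights equal one within the estimated clusters. Since $se^{-\tau s^2}\le\tau^{-1/2}$, they satisfy $R(\tilde{\mathcal U})\le\tau^{-1/2}\sum_dn_d^2$. If $\sqrt\tau\ge\gamma\sum_dn_d^2/M^2$, Proposition 2 gives $\|\hat{\mathcal U}-\tilde{\mathcal U}\|_F\le M$. Because $M\sigma\sqrt K\le CM^2\psi$, the bound (12) then holds with a larger $C$.

## 7 Other Practical Issues

If $M$ is known, the numbers of clusters can be chosen by penalized least squares in the manner of Birgé and Massart (2001). Compute $\hat{\mathcal U}_{\mathbf k}$ under Assumption 2 for each of the at most $n$ admissible vectors $\mathbf k$. Let $\hat{\mathbf k}$ minimize
$$
\|\mathcal X-\hat{\mathcal U}_{\mathbf k}\|_F^2+8M^2\operatorname{pen}(\mathbf k),\qquad \operatorname{pen}(\mathbf k)=\prod_dk_d+\sum_dn_d\log(2k_d).
$$

**Proposition 4.** *Under Assumption 1, for every $u>0$, with probability at least $1-2e^{-u}$, all $\mathbf k$ satisfy*
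$$
\|\hat{\mathcal U}_{\hat{\mathbf k}}-\mathcal U^*\|_F^2\le34\|\hat{\mathcal U}_{\mathbf k}-\mathcal U^*\|_F^2+64M^2\{2\operatorname{pen}(\mathbf k)+u\}.
$$

Since $\operatorname{pen}(\mathbf k)\le K+C\zeta$, the rate (12) is retained with $CM^2K$ in place of $\sigma^2K$.

## 8 Discussion

With suitable data-driven weights, CoCo attains the low-degree optimal rate for checkerbox estimation under white noise, up to logarithms, provided no mode is very long. The gain over low-rank methods has two sources. Averaging matrices are doubly stochastic, which caps the cost of a mode with many clusters. They are also few in number, so modes that have already been clustered can be compressed without fresh data.

Three limitations remain. First, Theorem 2(b) concerns polynomials, and for general polynomial-time algorithms it is evidence of hardness rather than a proof. Second, we do not claim that $\zeta$ is sharp for a very long mode with many clusters, or that the term involving $\varrho$ is sharp. Third, solving (7) is far more expensive than the first-order method of Chi et al. (2020), and we have not evaluated it numerically.

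## Summary of Appendix

Appendix A proves Propositions 1 and 2. Appendices B and C prove Theorems 1 and 2. Appendix D proves Propositions 3 and 4.

## Appendix A. Proofs of Stability Properties

### A.1 Proof of Proposition 1

By (10), $\langle S,P-P^*\rangle\le\lambda-c_G(P)/2\le\lambda$ on $\mathcal P$. Hence $0\le f(P^*)\le\lambda$. Since $f(P)=f(P^*)+\langle S,P^*-P\rangle$, a second use of (10) gives $\Phi(G)\le2\lambda$. Therefore $\Phi(\hat G)\le2\lambda$ as well. For $G'\in\{G,\hat G\}$ and $P\in\mathcal P$, this means that
$$
c_{G'}(P)\le2f(P)+4\lambda,\qquad f(P)\le\tfrac32c_{G'}(P)+2\lambda.
$$
We obtain in turn
$$
c_{\hat G}(P^*)\le6\lambda,\quad c_{\hat G}(\hat\Pi)\le6\alpha\lambda,\quad f(\hat\Pi)\le(9\alpha+2)\lambda,\quad c_G(\hat\Pi)\le(18\alpha+8)\lambda.\qquad\blacksquare
$$

### A.2 Proof of Proposition 2

Let $\mathcal Z=\mathcal X-\tilde{\mathcal U}$, and decompose it as in (4). The $d$th summand is annihilated by $\hat\Pi_d$ and has norm at most $\|\mathcal X\|_F$. Any two of its mode-$d$ subarrays therefore differ by at most $\sqrt2\|\mathcal X\|_F\le\gamma$. By (3) and Cauchy–Schwarz, $\langle\mathcal Z,\mathcal T\rangle\le\gamma R(\mathcal T)$ for every $\mathcal T$. Moreover, $\langle\mathcal Z,\tilde{\mathcal U}\rangle=0$.

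Optimality in (5) gives $\langle\mathcal X-\hat{\mathcal U},\tilde{\mathcal U}-\hat{\mathcal U}\rangle\le\gamma R(\tilde{\mathcal U})-\gamma R(\hat{\mathcal U})$. Rearranging,
$$
\|\hat{\mathcal U}-\tilde{\mathcal U}\|_F^2\le\langle\mathcal Z,\hat{\mathcal U}\rangle-\gamma R(\hat{\mathcal U})+\gamma R(\tilde{\mathcal U})\le\gamma R(\tilde{\mathcal U}).
$$
For the weights (9), $R(\tilde{\mathcal U})=0$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Auxiliary Lemmas

The first inequality below is immediate from the definition. The second is the Hanson–Wright inequality of Adamczak (2015).

**Lemma 1.** *Let $\epsilon$ be centered and $M$-concentrated. For a fixed vector $v$, a fixed square matrix $B$ and $u>0$, each of the following holds with probability at least $1-2e^{-u}$:*
$$
\langle v,\epsilon\rangle^2\le M^2u\|v\|_2^2,\qquad |\epsilon^\top B\epsilon-\mathbb E\,\epsilon^\top B\epsilon|\le CM^2\big(\|B\|_F\sqrt u+\|B\|u\big).
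$$

In the next two lemmas, $Y=A+E\in\mathbb R^{p\times m}$ with $A$ deterministic. The vector $\operatorname{vec}(E)$ is centered and $M$-concentrated, and its covariance is within $\varrho$ of $\sigma^2I$ in operator norm. The matrix $P^*$ is a fixed projector of rank $k$ with $\|(I-P^*)A\|_F^2\le b$.

**Lemma 2.** *Consider one of the following cases, and assume $P^*\in\mathcal P$ in cases (b) and (c).*

| Case | Range of $P$ | Range of $Q$ | $\nu$ | $h$ |
|---|---|---|---|---|
| (a) | $0\preceq P\preceq I$, $\operatorname{tr}P=k$ | $I_m$ | $km$ | $kp$ |
| (b) | $\mathcal P$ | $I_m$ | $pm$ | $p\log p$ |
| (c) | $\mathcal P$ | rank-$k$ projectors on $\mathbb R^m$ | $kp$ | $km+p\log p$ |

*Put $c(P,Q)=\langle AQA^\top,I-P\rangle$. With probability at least $1-4e^{-u}$, all pairs $(P,Q)$ in the given range satisfy*
$$
|\langle YQY^\top,P^*-P\rangle-c(P,Q)|\le\tfrac12c(P,Q)+\lambda,
$$
*where $\lambda=2b+2\varrho k\operatorname{tr}Q+CM^2\{\sqrt{\nu(h+u)}+h+u\}$.*

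*Proof.* Let $\mathcal V$ be the set of rank-$k$ projectors in case (a), and the set of permutation matrices in cases (b) and (c). The convex hull of $\mathcal V$ contains $P^*$ and the whole range of $P$. In case (a) this follows by diagonalizing $P$, and otherwise it is Birkhoff's theorem.

Define the bilinear form $\xi(P,Q)=\langle E,PEQ\rangle-\mathbb E\langle E,PEQ\rangle$, and put $F=(P^*-P)AQ$. We claim that, with probability at least $1-4e^{-u}$, all $P\in\mathcal V$ and all $Q$ in range satisfy
$$
|\xi(P,Q)|\le CM^2\{\sqrt{\nu(h+u)}+h+u\},\qquad \langle F,E\rangle^2\le CM^2(h+u)\|F\|_F^2. \tag{13}
$$

We use a standard net bound. The norm of a bilinear form on two normed spaces of dimension at most $q$ is at most twice its largest absolute value over a pair of $1/4$-nets of the unit balls. These nets can be chosen to give at most $81^q$ pairs. We also use that $\langle E,PEQ\rangle$ is the quadratic form in $\operatorname{vec}(E)$ with matrix $Q^\top\otimes P$. If $P$ and $Q$ are contractions, this matrix has operator norm at most one and squared Frobenius norm at most $\operatorname{rank}P\cdot\operatorname{rank}Q$.

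*Case (a).* Write $P=B_1B_2^\top$ with $p\times k$ contractions $B_1,B_2$. Then $\xi$ is bilinear in $(B_1,B_2)$, and Lemma 1 with a union bound over $81^{kp}$ pairs gives the first inequality. Next, $F$ has rank at most $2k$, and its rows lie in the row space of $A$. Let $O$ be an orthonormal basis of that space, so $O$ has at most $p$ columns. If $F\ne0$, then $F/\|F\|_F=B_1B_2^\top O^\top$, where the factors have $2k$ columns, $\|B_1\|\le1$ and $\|B_2\|_F\le1$. Every such product has Frobenius norm at most one. A union bound over $81^{2kp}$ pairs gives the second inequality.

*Case (b).* Apply Lemma 1 to each of the $p!\le e^h$ permutation matrices.

*Case (c).* Fix a permutation matrix $P$. For the first inequality, factor $Q$ into two $m\times k$ contractions. For the second, note that $F$ has rank at most $k$ and has $m$ columns. These lie in the column space of $(P^*-P)A$, whose dimension is at most $m$. The arguments of case (a) thus apply with $81^{km}$ pairs. A union bound over $P$ completes the proof of (13).

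For $P\in\mathcal V$, the quantity $\|(I-P)AQ\|_F^2$ equals $c(P,Q)$ if $P$ is a projector and $2c(P,Q)$ if $P$ is a permutation matrix. Hence $\|F\|_F^2\le4c(P,Q)+2b$, and (13) yields
$$
2|\langle F,E\rangle|\le\tfrac18\|F\|_F^2+CM^2(h+u)\le\tfrac12c(P,Q)+\tfrac14b+CM^2(h+u). \tag{14}
$$
The left side of (14) is convex in $P$ and the right side is affine. So the inequality between them extends to the convex hull of $\mathcal V$, and so does the bound on $|\xi|$.

For $P$ in the stated range, expanding $Y=A+E$ gives
$$
\langle YQY^\top,P^*-P\rangle-c(P,Q)=-c(P^*,Q)+2\langle F,E\rangle+\langle E,(P^*-P)EQ\rangle.
$$
Here $0\le c(P^*,Q)\le b$. Since $Q\otimes P\succeq0$ has trace $k\operatorname{tr}Q$, the mean of $\langle E,PEQ\rangle$ is within $\varrho k\operatorname{tr}Q$ of $\sigma^2k\operatorname{tr}Q$. The same holds for $P^*$. The last term is therefore at most $|\xi(P^*,Q)|+|\xi(P,Q)|+2\varrho k\operatorname{tr}Q$ in absolute value. Adding the three bounds proves the lemma. ∎

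**Lemma 3.** *Suppose that $P^*$ is an averaging matrix and $p\le n$. Put $\kappa=\min\{k,\sqrt{p\log n}\}$. Let $\mu=p$ if Step 1 projects, and $\mu=m$ otherwise. For $H\ge0$ and $t\ge1$, with probability at least $1-8e^{-H-tp}$, the output of Steps 1–3 satisfies*
$$
\|(I-\hat\Pi)A\|_F^2\le C(b+\varrho k\mu)+CM^2\big\{t\big(\kappa\sqrt{pm}+p\sqrt\kappa\log n\big)+\sqrt{pmH}+H\big\}.
$$

*Proof.* The case $k=p$ is trivial. Otherwise take $u=H+tp$ in Lemma 2.

If Step 1 does not project, then each of cases (a) and (b) gives (10) with $G=AA^\top$. Proposition 1 yields $\|(I-\hat\Pi)A\|_F^2\le26\alpha\lambda$.

If Step 1 projects, case (c) applies to the selected $Q$, because it is uniform over $Q$. Proposition 1 with $G=AQA^\top$ gives $\|(I-\hat\Pi)AQ\|_F^2\le26\alpha\lambda$. To bound the discarded part, fix a rank-$k$ projector $Q^*$ whose range contains the row space of $P^*A$. Then $\|A(I-Q^*)\|_F^2\le b$. Apply case (a) to $Y^\top$ with reference projector $Q^*$, and call the resulting bound $\lambda'$. Its parameters are $\nu=kp$ and $h=km$, which do not exceed those of case (c), and its covariance term is $2\varrho kp$. The choice of $Q$ gives $\langle Y^\top Y,Q^*-Q\rangle\le0$, so $\|A(I-Q)\|_F^2\le2\lambda'$. Consequently,
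$$
\|(I-\hat\Pi)A\|_F^2\le26\alpha\lambda+2\lambda'.
$$

In every case used, $\nu\le pm$. With $\bar h=h+p$, it follows that
$$
\sqrt{\nu(h+u)}+h+u\le t\big(\sqrt{\nu\bar h}+\bar h\big)+\sqrt{pmH}+H.
$$
It remains to choose the case and bound $\sqrt{\nu\bar h}+\bar h$. Up to constants, the bounds are as follows.

- If $k>\kappa$, then $\kappa=\sqrt{p\log n}$, and case (b) gives $\kappa\sqrt{pm}+p\log n$.
- If $k=\kappa$ and $m\ge p$, case (a) gives $k\sqrt{pm}+kp\le2\kappa\sqrt{pm}$.
- If $k=\kappa$ and $m\le k$, case (b) gives $p\sqrt{\kappa\log n}+p\log n$.
- If $k=\kappa<m<p$, Step 1 projects. Case (c) gives $k\sqrt{pm}+p\sqrt{k\log n}+km+p\log n$, and $km\le k\sqrt{pm}$.

Each is at most $C(\kappa\sqrt{pm}+p\sqrt\kappa\log n)$. ∎

### B.2 Proof of Main Theorem

By Proposition 2, $\hat{\mathcal U}=\hat{\boldsymbol\Pi}_{\le D}\mathcal X$. By (4) and orthogonality,
$$
\|\hat{\mathcal U}-\mathcal U^*\|_F^2=\underbrace{\|\hat{\boldsymbol\Pi}_{\le D}\mathcal E\|_F^2}_{(I)}+\underbrace{\sum_{d=1}^D\|(I-\hat\Pi_d)U^*_{(d)}V_d\|_F^2}_{(II)}.
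$$

For $1\le d\le D+1$, put $H_d=\sum_{j<d}n_j\log k_j\le D\zeta$. There are at most $e^{H_d}$ possible values of $(\hat\Pi_1,\dots,\hat\Pi_{d-1})$. For $j<d$ we have $N_dn_j\le N_{j+1}n_j=N_jk_j$, and $k_j\log k_j\le\kappa_j^2$. Hence
$$
\sqrt{N_dH_d}\le\sum_{j<d}\sqrt{N_jk_j\log k_j}\le D\psi. \tag{15}
$$

**Bound (I).** Each possible $\hat{\boldsymbol\Pi}_{\le D}$ is a projector of rank $K$. Apply Lemma 1 to each of them with $u=H_{D+1}+tn_1$. With probability at least $1-2e^{-tn_1}$,
$$
(I)\le(\sigma^2+\varrho)K+CM^2(\sqrt{Ku}+u)\le\sigma^2K+\varrho k_1n_{-1}+CtM^2(\psi+\zeta).
$$
The last step uses (15) and $Kn_1\le k_1n\le\psi^2$.

**Bound (II).** Fix $d$ and one possible value of $(\hat\Pi_1,\dots,\hat\Pi_{d-1})$, so that $V_d$ is deterministic. The matrix $E=E_{(d)}V_d$ is the image of $\epsilon$ under a linear map with orthonormal rows. It is therefore centered and $M$-concentrated, with covariance within $\varrho$ of $\sigma^2I$.

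Let $P^*$ average over the mode-$d$ clusters of a closest point to $\mathcal U^*$ in $\mathcal B_{\mathbf k}$, split if necessary into exactly $k_d$ clusters. Then $A=U^*_{(d)}V_d$ satisfies $\|(I-P^*)A\|_F^2\le b$.

Apply Lemma 3 with $p=n_d$, $pm=N_d$ and $H=H_d$, and take a union bound over the earlier partitions. By (15), with probability at least $1-8e^{-tn_d}$, the $d$th term of $(II)$ is at most
$$
C\{b+\varrho k_d\mu_d+tM^2(\psi+\zeta)\},
$$
where $\mu_d$ is the value of $\mu$ at stage $d$. We have $k_1\mu_1\le k_1(n_1+n_{-1})$. For $d\ge2$, we have $k_d\mu_d\le N_d\le k_1n_{-1}$, because projection occurs only when $k_d<m$.

Summing over $d$ and adding $(I)$ proves (12). Integrating the tail over $t\ge1$ gives the bound in expectation. ∎

## Appendix C. Proof of Theorem 2

By scaling, take $\sigma=1$.

### C.1 Proof of Part (a)

The set $\mathcal B_{\mathbf k}$ contains a linear subspace of dimension $K$, on which the Gaussian minimax risk is $K$. It also contains all tensors whose mode-$d$ subarrays each equal $\pm\mathbf 1/\sqrt{n_{-d}}$. Independent uniform signs give $n_d$ independent problems of estimating a sign in standard Gaussian noise. Each has the same positive Bayes risk. ∎

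### C.2 Proof of Part (b)

We use Fact 1.1, Theorem 2.2 and Claim 2.14 of Schramm and Wein (2022), summed over coordinates and written with ordered indices.

**Lemma 4.** *Let $x=y+g$, where $y$ has finite moments and $g$ is an independent standard Gaussian vector. Let $\mathcal K_q$ be the array of joint cumulants of order $q$ of $y$. Every polynomial estimator $\check y(x)$ of degree at most $L$ satisfies*
$$
\mathbb E\|\check y-y\|_2^2\ge\mathbb E\|y\|_2^2-\sum_{q=0}^L\frac{\|\mathcal K_{q+1}\|_F^2}{q!}.
$$

**The prior.** Choose $j$ with $\psi=\kappa_j\sqrt{N_j}$. Put $N=N_j$, $m=k_1\cdots k_{j-1}$, and
$$
\ell=\min_{d\ge j}\min\{\lfloor k_d/2\rfloor,\lfloor\sqrt{n_d}\rfloor\},\qquad \delta^2=\frac{\ell}{2(8L)^{D+1}\sqrt N}.
$$
Then $\ell\ge1$ and $\delta^2\le1/4$. The ordering of the modes gives $\ell\ge\kappa_j/(3\sqrt{\log n})$.

For $d<j$, fix a partition into $k_d$ nonempty clusters. Let $F_d$ be its membership matrix, with columns scaled to unit length. For $d\ge j$, let $F_d\in\mathbb R^{n_d\times\ell}$ have independent rows, each uniform on the $2\ell$ signed standard basis vectors. Let $\mathcal C$ be a core tensor with independent $N(0,\delta^2)$ entries, and set
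$$
\mathcal U^*=\mathcal C\times_1F_1\cdots\times_DF_D.
$$
Since $2\ell\le k_d$ for $d\ge j$, this tensor lies in $\mathcal B_{\mathbf k}$.

A fixed orthogonal change of coordinates in the first $j-1$ modes splits $\mathcal X$ into a vector $x=y+g\in\mathbb R^N$ and independent pure noise. Averaging an estimator over that noise increases neither its degree nor its risk. It therefore suffices to bound the risk of estimating $y$ from $x$. Given the $F_d$, the vector $y$ is centered Gaussian with covariance
$$
\Gamma=\delta^2\,B_D\otimes\cdots\otimes B_j\otimes I_m,\qquad B_d=F_dF_d^\top.
$$

**Reduction to cumulants of $\Gamma$.** Let $\Xi_r$ be the array of joint cumulants of $r$ entries of $\Gamma$. Expand the identity
$$
\log\mathbb E\,e^{\theta^\top y}=\log\mathbb E\,e^{\theta^\top\Gamma\theta/2}
$$
at $\theta=0$. The odd cumulants of $y$ vanish, and $\mathcal K_{2r}$ is $(2r)!/(2^rr!)$ times the symmetrization of $\Xi_r$. Symmetrization does not increase the Frobenius norm, so
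$$
\frac{\|\mathcal K_{2r}\|_F^2}{(2r-1)!}\le2r\binom{2r}{r}4^{-r}\|\Xi_r\|_F^2\le r\|\Xi_r\|_F^2. \tag{16}
$$
Since $\mathbb EB_d=I$, we have $\|\Xi_1\|_F^2=\delta^4N$.

**One entry of $\Xi_r$, for $r\ge2$.** An entry is specified by $r$ pairs of indices. It vanishes unless the two indices of each pair agree in the factor $I_m$, which leaves $m^r$ choices in that factor. In each mode $d\ge j$, the pairs form a multigraph on $\{1,\dots,n_d\}$ with $r$ labeled edges. A loop contributes the constant $(B_d)_{ii}=1$. Delete the loops and then the isolated vertices, and call the remaining multigraph $J_d$.

For a set $T$ of edges of $J_d$, let $\operatorname{rk}T$ be the size of a spanning forest of $T$. The expected product of the entries of $B_d$ along $T$ equals $\ell^{-\operatorname{rk}T}$ if all degrees in $T$ are even, and zero otherwise.

The moment–cumulant formula is a sum over partitions $\pi$ of $\{1,\dots,r\}$. Its coefficients have total absolute value $\sum_\pi(|\pi|-1)!\le r^{r-1}$. A disjoint union of edge sets with even degrees has even degrees, and rank is subadditive. The entry therefore vanishes unless every $J_d$ has even degrees, and its absolute value is at most
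$$
r^{r-1}\delta^{2r}\prod_{d\ge j}\ell^{-\operatorname{rk}J_d}. \tag{17}
$$

For a component $a$ of some $J_d$, let $v_a$ and $e_a$ be its numbers of vertices and edges. A nonzero entry has two further properties.

- We have $e_a\ge v_a$, since every degree is at least two.
- We have $\sum_a(e_a-1)\ge r-1$, where the sum runs over the components in all modes.

To see the second property, link two labels in $\{1,\dots,r\}$ when their edges lie in a common component in some mode. If the resulting graph is disconnected, the $r$ entries of $\Gamma$ split into two independent groups, and their joint cumulant is zero. Each component $a$ reduces the number of linked classes by at most $e_a-1$, which proves the inequality.

**Summing the entries.** In each mode, record which edges are loops and which endpoints of the other edges coincide. This pattern is encoded by a partition of the $2r$ endpoints, in which each loop forms its own block. There are thus at most $(2r)^{2r}$ patterns per mode.

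A pattern in mode $d$ has at most $n_d^{\,r-\sum_a(e_a-v_a)}$ realizations, where $a$ ranges over the components of $J_d$. Since $n_d\ge\ell^2$ and $e_a\ge v_a$, this count times $\ell^{-2\operatorname{rk}J_d}$ is at most
$$
n_d^r\prod_a\ell^{-2(e_a-v_a)}\,\ell^{-2(v_a-1)}=n_d^r\prod_a\ell^{-2(e_a-1)}.
$$
Now square (17), multiply over the modes, and use $\sum_a(e_a-1)\ge r-1$. For $2\le r\le L$,
$$
\|\Xi_r\|_F^2\le r^{2(r-1)}(2r)^{2rD}\,\delta^{4r}N^r\ell^{-2(r-1)}\le\delta^4N\Big\{\frac{(8L)^{2D+2}\delta^4N}{\ell^2}\Big\}^{r-1}=\frac{\delta^4N}{4^{r-1}}.
$$
The second inequality uses $(2r)^r\le(8r)^{r-1}$.

By Lemma 4 and (16), the Bayes risk is at least
$$
\delta^2N-\delta^4N\sum_{r\ge1}\frac r{4^{r-1}}\ge\delta^2N(1-2\delta^2)\ge\frac{\ell\sqrt N}{4(8L)^{D+1}}\ge\frac{\psi}{12(8L)^{D+1}\sqrt{\log n}}.\qquad\blacksquare
$$

## Appendix D. Proofs for Sections 6 and 7

### D.1 Proof of Proposition 3

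Put $\Lambda=\sum_d\sqrt{n_d}$. Since $\sum_{i<j}\|T_{d,i}-T_{d,j}\|_2^2\le n_d\|\mathcal T\|_F^2$, Cauchy–Schwarz gives $R(\mathcal T)\le\Lambda\|\mathcal T\|_F$ for all $\mathcal T$. In mode $d$, exactly $n_d^2/4$ pairs of subarrays of $\mathcal U^*$ differ, each by $2\sqrt{n_{-d}}$. Hence $R(\mathcal U^*)=\Lambda\sqrt n/2$.

Suppose that, for some $\gamma$, the error $\mathcal H=\hat{\mathcal U}-\mathcal U^*$ has norm at most $0.1\sqrt n$. Then $R(\hat{\mathcal U})\ge0.4\Lambda\sqrt n$, and the residual $\mathcal Z=\mathcal E-\mathcal H$ has norm at least $0.9\sqrt n$.

Because $R$ is a seminorm, optimality gives $\langle\mathcal Z,\mathcal T\rangle\le\gamma R(\mathcal T)$ for all $\mathcal T$, with equality at $\hat{\mathcal U}$. Taking $\mathcal T=\mathcal Z$ shows that $\gamma\Lambda\ge0.9\sqrt n$. Therefore
$$
0.36n\le\gamma R(\hat{\mathcal U})=\langle\mathcal E-\mathcal H,\mathcal U^*+\mathcal H\rangle\le\langle\mathcal E,\mathcal U^*\rangle+0.2n.
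$$
The event $\langle\mathcal E,\mathcal U^*\rangle\ge0.16n$ does not depend on $\gamma$. By Hoeffding's inequality, it has probability at most $e^{-n/100}$. ∎

### D.2 Proof of Proposition 4

The norm of the projection of $\epsilon$ onto a fixed subspace of dimension $q$ is a convex 1-Lipschitz function with mean at most $M\sqrt{2q}$. Its square therefore exceeds $4M^2(q+s)$ with probability at most $2e^{-s}$.

Apply this to the sum of two spaces of block-constant tensors with cluster numbers $\mathbf k$ and $\mathbf k'$, taking
$$
s=u+\sum_dn_d\log(2k_d)+\sum_dn_d\log(2k'_d).
$$
Over all cluster numbers and partitions, the failure probabilities sum to at most $2e^{-u}(\prod_dn_d2^{-n_d})^2\le2e^{-u}$. Outside this event, $\mathcal H=\hat{\mathcal U}_{\hat{\mathbf k}}-\hat{\mathcal U}_{\mathbf k}$ satisfies
$$
2\langle\mathcal E,\mathcal H\rangle\le\tfrac12\|\mathcal H\|_F^2+8M^2\{\operatorname{pen}(\mathbf k)+\operatorname{pen}(\hat{\mathbf k})+u\}.
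$$
The definition of $\hat{\mathbf k}$ gives
$$
\|\mathcal H\|_F^2\le2\langle\mathcal E,\mathcal H\rangle+2\langle\mathcal U^*-\hat{\mathcal U}_{\mathbf k},\mathcal H\rangle+8M^2\{\operatorname{pen}(\mathbf k)-\operatorname{pen}(\hat{\mathbf k})\}.
$$
The middle term is at most $\frac14\|\mathcal H\|_F^2+4\|\hat{\mathcal U}_{\mathbf k}-\mathcal U^*\|_F^2$. Thus
$$
\|\mathcal H\|_F^2\le16\|\hat{\mathcal U}_{\mathbf k}-\mathcal U^*\|_F^2+32M^2\{2\operatorname{pen}(\mathbf k)+u\},
$$
and the claim follows from $(x+y)^2\le2x^2+2y^2$. ∎
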